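# WHEN CROSS VALIDATION CHOOSES BETWEEN CLASSIFIERS BY A COIN TOSS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross validation (CV) is known to find the better of two classifiers if $n_2q^2/s\to\infty$, where $n_2$ is the evaluation size, $q$ is the order of the difference in error probability and $s$ is the order of the disagreement probability. We determine how far multiple splitting can relax this condition for classifiers that disagree mainly near the Bayes boundary. Suppose that the training fraction tends to zero or that the fitted scores are mildly stable. Then, for every roughly balanced splitting scheme, CV by averaging is consistent exactly when $nq^2/s\to\infty$, and its selection probability tends to $1/2$ exactly when $nq^2/s\to0$. The first condition is also necessary for voting when a non-vanishing fraction of the data is held out. For normal classes and nested correct discriminant or logistic models, the threshold for the training size is $n^{2/3}$, so ten-fold and delete-one CV are asymptotically coin tosses. For discriminant analysis above this threshold and a fixed number of splits, no symmetric rule based on the paired test outcomes does better.

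*Key words and phrases:* Classification, consistency in selection, cross validation paradox, data splitting ratio, lower bound.

## 1. Introduction

A common way to decide whether some predictors belong in a classifier is to compare the cross-validated error rates with and without them. The corresponding problem for linear regression with squared error is well understood. When the extra predictors are useless, CV finds the smaller model with probability tending to one if the training size grows and the training fraction vanishes (Shao (1993)). At a fixed splitting ratio it is inconsistent, but it still favors the smaller model (Zhang (1993)). Even delete-one CV discards a single useless predictor with limiting probability $P(\chi_1^2<2)\approx0.84$.

For classification, Yang (2006) gave a sufficient condition on the splitting ratio for consistency. He also showed by a simulation with two nested linear discriminant rules that additional data can make CV less reliable, and he called this the cross validation paradox. Is his condition necessary? Can it be relaxed by using many splits, or by processing the test results in a better way? How unreliable does CV become when it fails? We answer these questions for a class of comparisons that includes the two rules in that simulation.

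Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$ with $Y\in\{-1,1\}$, and let $\eta(x)=E(Y|X=x)$. The Bayes rule is $\delta^*=\mathrm{sign}(\eta)$. The regret of a fitted classifier is its conditional error probability minus that of $\delta^*$. Integrals are taken with respect to the distribution of $X$ unless stated otherwise.

Let $\delta_1$ and $\delta_2$ be non-randomized learning methods that ignore the order of the training cases. For a training set $S\subset\{1,\dots,n\}$ of size $n_1$, leaving $n_2=n-n_1$ cases for evaluation, put

$$
d_S(x)=\frac{\delta_1(x;Z_S)-\delta_2(x;Z_S)}2,\qquad \Delta_S=\int\eta\, d_S,\qquad D_S=\sum_{i\notin S}Y_i\,d_S(X_i).
$$

Then $\Delta_S$ is the regret of $\delta_2$ minus that of $\delta_1$, $D_S$ is the corresponding difference in the numbers of test errors, and $\int|d_S|$ is the disagreement probability. If $\delta_1$ is better, $\Delta_S$ has order $q$ and $\int|d_S|$ has order $s$, Yang's condition is $n_2q^2/s\to\infty$. It ensures consistency for one split and for voting over several.

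Several earlier results are related to ours. Yang (2007) showed in a regression example that averaging over all splits does not weaken the requirement on the ratio. Hall and Kang (2005) and Ghosh and Hall (2008) found that the CV error rate is a poor criterion for tuning a nonparametric classifier. The underlying competition between a small drift and label noise near a boundary is that of cube root asymptotics (Kim and Pollard (1990)).

Limit theorems for multi-fold CV under stability are given by Bayle, Bayle, Janson and Mackey (2020) and Austern and Zhou (2025). Bayle, Janson and Mackey (2026) show that the relative stability needed for a comparison can fail. Fava (2025) treats repeated splitting at the scale $n^{-1/2}$, at which the differences in our examples vanish. Luo and Barber (2024) and Du, Liu, Li and Guo (2026) obtain limits that hold in the worst case over learning methods. Our lower bounds hold for a fixed distribution and standard methods, and the main one allows any number of overlapping splits.

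Section 2 gives the necessary and sufficient conditions, with examples. Section 3 gives a lower bound for all symmetric rules based on paired test outcomes. The proofs are in Section 4.

## 2. Necessary and Sufficient Conditions for Consistency

A *splitting scheme* is a set of weights $w_S\ge0$, summing to one, on the subsets of size $n_1$. CV by averaging selects $\delta_1$ if $\sum w_SD_S>0$ and $\delta_2$ if this sum is negative. CV by voting does the same with $\sum w_S(I_{\{D_S>0\}}-I_{\{D_S<0\}})$. A fair coin settles a final tie. The weights are nonrandom; splits drawn independently of the data are covered by conditioning on them. We always assume $n_1\to\infty$.

**Definition 1.** A sequence of schemes is *roughly balanced* if $\max_i\sum_{S\not\ni i}w_S=O(n_2/n)$.

Every scheme with $\liminf n_2/n>0$ is roughly balanced. So are delete-one CV, CV over all splits of a given size, and $r$-fold CV with equal folds, for any $r$ and any number of repetitions.

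**Definition 2.** Random variables $V_n$ have *exact order* $v_n>0$ if for every $\epsilon>0$ there is $c>0$ such that $P(cv_n\le V_n\le v_n/c)\ge1-\epsilon$ for all large $n$.

### 2.1. How much can averaging help?

Let $q_m,s_m\in(0,1]$ satisfy $q_m/s_m\to0$ and $ms_m\to\infty$. In the following conditions, $S$ has size $m\to\infty$ and $Z^m=(Z_1,\dots,Z_m)$.

**Condition 1.** $\Delta_S$ has exact order $q_m$.

**Condition 2.** $E\int\eta^2|d_S|=O(q_m^2/s_m)$, and $P(|\eta(X)|\le Lq_m/s_m)=O(s_m)$ for each fixed $L$.

**Condition 3.** For $j=1,2$, $\delta_j$ is the sign of a score $g_j(x;Z^m)$ that is symmetric in the training cases. There are numbers $\beta_m>0$ with $m\beta_m^2=o(s_m)$, functions $g_j^-(x;Z^{m-1})$ and a constant $C$ such that each of the following holds with probability $1-O(m^{-4})$, where $X$ is independent of $Z^m$:

(a) $|g_j(X;Z^m)-g_j^-(X;Z^{m-1})|\le\beta_m$;

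(b) $P(|g_j^-(X;Z^{m-1})|\le t\mid Z^{m-1})\le Ct$ for all $t>0$.

Condition 1 holds if $\delta_1$ is asymptotically better than $\delta_2$ in the sense of Yang (2006) and the regret of $\delta_2$ has exact order $q_m$. Condition 2 confines most of the disagreement to a band around the Bayes boundary. Together they imply that $\int|d_S|$ has exact order $s_m$. Condition 3 is mild: in the parametric examples below, $\beta_m$ is about $m^{-1}$, whereas $o(m^{-3/4})$ would suffice.

Write $q=q_{n_1}$, $s=s_{n_1}$ and

$$
J_n=nq^2/s .
$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume Conditions 1 and 2, and assume either $n_1=o(n)$ or Condition 3. For any roughly balanced sequence of schemes, the probability $P_n$ that CV by averaging selects $\delta_1$ satisfies*

$$
P_n=E\,\Phi\big(\xi_n\sqrt{J_n}\big)+o(1),
$$

*where the random variables $\xi_n$ have exact order 1. Hence*

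$$
P_n\to1\iff J_n\to\infty,\qquad\qquad P_n\to\tfrac12\iff J_n\to0 .
$$

*If in addition $\max_i\sum_{S\ni i}w_S\to0$, then, with $\bar d(x)=Ed_S(x)$,*

$$
P_n=\Phi\left(\frac{\sqrt n\,E\Delta_S}{(\int\bar d^{\,2})^{1/2}}\right)+o(1).
$$

**Remarks.**

1. In this setting, multiple splitting allows $n_2$ to be replaced by $n$ in Yang's condition, and no further improvement is possible. When $n_2$ has the order of $n$, his condition is necessary for every scheme.

2. When $n_1=o(n)$, no stability is assumed. Otherwise we require, roughly, that one training case change a prediction with probability $o((s/n)^{1/2})$. The relative loss stability discussed by Bayle, Janson and Mackey (2026) corresponds to the much smaller order $o(s/n)$.

3. One might hope that averaging over many fitted classifiers would cancel the label noise. But a method can be systematically better only by disagreeing systematically with its competitor. Under Condition 2, this part of the disagreement already carries noise of the full order. Step 3 of the proof makes this precise.

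### 2.2. Selection by voting

**Theorem 2.** *Assume Conditions 1 and 2, either $n_1=o(n)$ or Condition 3, and $\liminf n_2/n>0$.*

(i) *For any sequence of schemes, CV by voting is consistent if and only if $J_n\to\infty$. If $J_n$ is bounded, then for each $\epsilon\in(0,1/2)$,*

$$
\liminf_{n\to\infty}P\Big(\sum_S w_SI_{\{D_S<0\}}\ge1-\epsilon\Big)>0 .
$$

(ii) *If $J_n\to0$ and the scheme has a fixed number of equally weighted splits, voting selects $\delta_1$ with probability tending to $1/2$.*

Thus when $J_n$ is bounded, the worse classifier has a non-vanishing chance of winning 99% of the splits, even if all possible splits are used. For a growing number of votes we prove inconsistency, but we do not identify the limit.

### 2.3. Examples

**Example 1.** Both classes have positive probability. Given $Y$, the vector $X\in\mathbb R^p$ is normal, with distinct class means and a common nonsingular covariance matrix. The Bayes rule involves only the first $p_1<p$ predictors. Let $\delta_1$ use these predictors and let $\delta_2$ use all $p$. Either both are fitted by linear discriminant analysis (LDA), with estimated means, pooled covariance and class probabilities, or both are fitted by maximum likelihood logistic regression with an intercept. When an estimate does not exist, the score is set to zero.

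**Example 2.** The classes are equally likely. The predictors form an infinite sequence $X=\mu Ye_1+N$, where $\mu>0$, $e_1$ is the first coordinate vector, and $N$ has i.i.d. standard normal entries and is independent of $Y$. From $m$ cases compute $\hat\theta=m^{-1}\sum Y_iX_i$, and consider the centroid rule $\mathrm{sign}(\sum_{l\le k}\hat\theta_lx_l)$. Let $\delta_1$ take $k=2$. Let $\delta_2$ take $k=k_m$, where $k_m\to\infty$ and $k_m=O(\sqrt m)$.

**Proposition 1.** *Conditions 1–3 hold in Example 1 with $q_m=m^{-1}$ and $s_m=m^{-1/2}$. They hold in Example 2 with $q_m=k_m/m$ and $s_m=(k_m/m)^{1/2}$.*

In Example 1 we have $J_n=n/n_1^{3/2}$. The two theorems then give a classification counterpart of Shao's result.

**Corollary 1.** *In Example 1, CV by averaging over roughly balanced schemes is consistent if and only if $n_1=o(n^{2/3})$. Its selection probability tends to $1/2$ if and only if $n_1/n^{2/3}\to\infty$. When $\liminf n_2/n>0$, voting is also consistent if and only if $n_1=o(n^{2/3})$.*

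So delete-one and ten-fold CV have no limiting preference for the smaller model, however large the fixed number $p-p_1$ may be. The choice $n_1=n^{3/4}$, which is consistent in linear regression, gives the limit $1/2$ here.

### 2.4. The limit of the cross validation paradox

The simulation in Yang (2006, Section 2.4) is Example 1 with LDA, $p_1=2$ and $p=3$, except that it fixes the class counts. In his Table 1, the training fraction moves toward $1/2$ and the selection probability falls from 0.835 to 0.772. In his Table 2, the fraction stays at 0.3 and the probability remains near 0.88 for $300\le n\le900$.

Under i.i.d. sampling, Corollary 1 shows that both sequences, if continued, tend to $1/2$. Holding the ratio fixed only delays the paradox. The delay can be long, because $\sqrt{J_n}$ then decreases like $n^{-1/4}$.

The published numbers are compatible with this scale. Each of the twelve entries with $n\ge300$ in his Tables 1–3 equals $\Phi(c\sqrt{J_n})$ for some $c$ between 1.8 and 2.7, while $\sqrt{J_n}$ ranges from 0.32 to 1.03. We offer this only as an illustration.

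### 2.5. The cost in risk

In Example 1 both regrets have order $1/n$, so a wrong choice costs a constant factor. In Example 2 the cost is much larger.

**Corollary 2.** *In Example 2, let $\liminf n_1/n>0$ and use averaging over roughly balanced schemes. CV is consistent if and only if $k_{n_1}/n^{1/3}\to\infty$. Its selection probability tends to $1/2$ if and only if $k_{n_1}=o(n^{1/3})$.*

With $k_m$ of order $m^{1/5}$, for instance, ten-fold CV cannot tell a regret of order $n^{-1}$ from one of order $n^{-4/5}$. In regression, half-half splitting separates such rates (Yang (2007)).

Now take $k_m\sim m^{1/3}/\log m$. The selected method, refitted on all the data, has expected regret at least a constant times $n^{-2/3}/\log n$, although $\delta_1$ attains $O(1/n)$. For one half-half split, the risk bound in Theorem 2 of Yang (2006) is $O(n^{-2/3}(\log n)^{1/4})$ in this example. His bound is therefore sharp up to logarithmic factors, and averaging over more splits does not remove its square root term.

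## 3. Can Another Rule Do Better?

Take training sets $S_1,\dots,S_M$, possibly of different sizes, and form the array of paired outcomes

$$
W=\big(Y_i\,d_{S_l}(X_i):\ 1\le l\le M,\ i\notin S_l\big).
$$

An entry is $1$ if only $\delta_1$ is right, $-1$ if only $\delta_2$ is right, and $0$ otherwise. Exchanging the names of the methods turns $W$ into $-W$.

Consider a possibly randomized rule that uses $W$ to declare one method better, or to make no declaration. Call it *symmetric* if replacing $W$ by $-W$ exchanges the two declarations. Examples are averaging, voting, McNemar's test, the $5\times2$ CV test of Dietterich (1998), the corrected $t$ test of Nadeau and Bengio (2003), and the difference-based intervals of Yang (2006, Section 3).

**Condition 4.** Both methods depend on a training set only through its size and $\sum_{i\in S}\psi(Z_i)$. Here $\psi$ is a fixed function with values in $\Gamma=\mathbb Z\times\mathbb R^v$, and $E|\psi(X,\pm1)|^2<\infty$. For some $r$, the distribution of $\sum_{i\le r}\psi(Z_i)$ dominates a positive multiple of the uniform distribution on a *box*, meaning the product of two consecutive integers and a cube.

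The methods may depend on these sums in any way, for example through variable selection. Let $\mathrm{TV}(U,V)$ denote the total variation distance between the distributions of $U$ and $V$.

**Theorem 3.** *Assume Condition 4, and let $M$ be fixed. Suppose that $\int|d_{S_l}|\to0$ and $n\int\eta^2|d_{S_l}|\to0$ in probability for each $l$. Then*

$$
\mathrm{TV}(W,-W)\to0 .
$$

*Consequently, uniformly over symmetric rules, the probabilities of declaring $\delta_1$ better and of declaring $\delta_2$ better differ by $o(1)$.*

**Corollary 3.** *The conclusion of Theorem 3 holds for LDA in Example 1 whenever $M$ is fixed and $\min_l|S_l|/n^{2/3}\to\infty$.*

**Remarks.**

1. The theorem covers the sequential instability table of Yang (2006, Section 4), for a fixed number of ratios and splits and with ties shared equally. Under its assumptions, any pattern of winning frequencies is asymptotically as likely as its mirror image.

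2. The limitation belongs to the paired outcomes. The data themselves do identify the smaller model in Example 1, for instance through BIC.

## 4. Proofs

Write $m=n_1$, $\beta=\beta_m$, $a=q/s$ and $B_L=\{x:|\eta(x)|\le La\}$. Constants $C$ do not depend on $n$ or $L$. Condition 2 and Markov's inequality give

$$
E\int_{B_L^c}|d_S|\le\frac{Cs}{L^2},\qquad E\int_{B_L^c}|\eta d_S|\le\frac{Cq}L,\qquad E\int|d_S|\le Cs,\qquad E\int|\eta d_S|\le Cq. \tag{1}
$$

The last two bounds follow from the first two with $L=1$. Since $\Delta_S^2\le\int|d_S|\int\eta^2|d_S|$, the disagreement probability has exact order $s$.

We also have that

$$
\bar\Delta=\sum_Sw_S\Delta_S\ \text{ has exact order } q. \tag{2}
$$

The upper bound follows from (1). For the lower bound, note that for every $L$,

$$
E(\Delta_S)_-\le La\,P(X\in B_L)P(\Delta_S<0)+Cq/L .
$$

Hence $E(\Delta_S)_-=o(q)$. If $P(\Delta_S<cq)\le\epsilon$, then with probability at least $1-2\epsilon$ the splits with $\Delta_S\ge cq$ have total weight at least $1/2$. On that event $\bar\Delta\ge cq/2-o_p(q)$, which proves (2).

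**A second sample.** Refer to $m=o(n)$ as Case I and to Condition 3 as Case II.

In Case I, fix $\tau\to0$ and a set $H$ of $o(n)$ indices such that $\sum_{S\ni k}w_S\le\tau$ for all $k\notin H$. This is possible with $\tau=(m/n)^{1/2}$, since these sums add up to $m$. In Case II, let $H$ be empty.

Put $B=B_K$ and $h=P(X\in B)$, where $K=K_n\to\infty$ so slowly that $Ka\to0$, $K^2=o(ns)$ and, in Case II, $m\beta^2h^2=o(s^3)$. Such a choice exists because each requirement holds for fixed $K$. Let

$$
R=\{i\notin H:X_i\in B\}.
$$

Form $Z'$ from $Z$ by replacing $Y_i$, for each $i\in R$, with a fresh draw from its conditional distribution given $X_i$. Then $Z'$ has the distribution of $Z$, and the triples $O_i=(X_i,Y_i,Y_i')$ are independent. Given $Z'$, the original labels $Y_i$, $i\in R$, are independent with means $\eta(X_i)$. A prime will mark a quantity computed from $Z'$.

Put $u_S=nw_S/n_2$ and

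$$
G_i=\sum_{S\not\ni i}u_Sd_S(X_i),\qquad T=\sum_iY_iG_i=\frac n{n_2}\sum_Sw_SD_S .
$$

Rough balance gives $\sum_{S\not\ni i}u_S\le C$. The next two lemmas assume the hypotheses of Theorem 1.

**Lemma 1.** *We have $\sum_iE(G_i-G_i')^2=o(ns)$. In Case II, also $E\int|d_S-d_S'|=o(s)$.*

**Proof.** In Case I, condition on all the $X_l$ and on the labels outside $R$. Then $G_i$ and $G_i'$ are i.i.d. Let $f_{S,A}$, $A\subset R$, be the orthogonal Hoeffding components of $d_S(X_i)$ as a function of the remaining labels. The component $f_{S,A}$ vanishes unless $A\subset S$. For nonempty $A$ we have $\sum_{S\supset A}u_S\le C\tau$. By the Cauchy–Schwarz inequality, conditionally,

$$
\mathrm{Var}(G_i)=\sum_{A\ne\emptyset}E\Big(\sum_{S\not\ni i}u_Sf_{S,A}\Big)^2\le C\tau\sum_{S\not\ni i}u_S\,E\,d_S(X_i)^2 . \tag{3}
$$

The expectation of the right side is $O(\tau s)$, as required.

In Case II, fix $j$. Let $\tilde g$ be $g_j(X;Z_S)$ truncated to $[-1,1]$, and let $\tilde g^{-k}$ be the truncation of $g_j^-(X;Z_{S\setminus\{k\}})$. Condition as before and also on $X$. The inequality of Efron and Stein (1981) bounds the conditional variance of $\tilde g$ by the sum over $k\in S\cap R$ of the conditional means of $(\tilde g-\tilde g^{-k})^2$. By Condition 3(a),

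$$
E\big[(\tilde g-\tilde g')^2I_{\{X\in B\}}\big]\le2m\big(\beta^2h^2+O(m^{-4})\big)=o(s^3).
$$

If the two predictions differ, then $|\tilde g|\le\epsilon s$ or $|\tilde g-\tilde g'|>\epsilon s$, for any $\epsilon\in(0,1)$. Since $\beta=o(s)$, the first event has probability at most $C\epsilon s+o(s)$. The second, intersected with $\{X\in B\}$, has probability $o(s)$. As $\epsilon$ is arbitrary, $E\int_B|d_S-d_S'|=o(s)$. The integral over $B^c$ has mean $O(s/K^2)$ by (1). The first assertion now follows from the Cauchy–Schwarz inequality and rough balance. ∎

The next lemma controls the dependence between splits. Its first step is a familiar covariance identity for CV; see, for example, Du et al. (2026). The gain comes from the fact that two test points must lie near a fitted boundary simultaneously.

**Lemma 2.** *Let $|\varphi_i(z,d,d')|\le b(|d|+|d'|)$. For $i\notin S$, let $\zeta_{iS}$ be $\varphi_i(Z_i,d_S(X_i),d_S'(X_i))$ minus its conditional mean given $O_S$. Put $\zeta_i=\sum_{S\not\ni i}u_S\zeta_{iS}$. Then*

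$$
E\Big(\sum_i\zeta_i\Big)^2=\sum_iE\zeta_i^2+o(b^2ns).
$$

**Proof.** Let $i\ne k$, $i\notin S$ and $k\notin V$, where $V$ is another training set. The variable $\zeta_{kV}$ has mean zero given all $O_l$ with $l\ne k$, and the same holds for $\zeta_{iS}$ with $l\ne i$. Hence $E\zeta_{iS}\zeta_{kV}=0$ unless $i\in V\setminus S$ and $k\in S\setminus V$.

In Case I, the terms that remain for a pair $(S,V)$ have sum

$$
E\Big[\Big(\sum_{i\in V\setminus S}\zeta_{iS}\Big)\Big(\sum_{k\in S\setminus V}\zeta_{kV}\Big)\Big].
$$

Each factor is a sum of at most $m$ orthogonal variables, so this is $O(b^2ms)$ by (1). Since $\sum u_S$ is bounded and $m=o(n)$, the claim follows.

In Case II, define $\zeta_{iS}^-$ like $\zeta_{iS}$, but from the scores $g_j^-$ with case $k$ omitted. Define $\zeta_{kV}^-$ with case $i$ omitted. The same conditional mean argument gives

$$
E\zeta_{iS}\zeta_{kV}=E(\zeta_{iS}-\zeta_{iS}^-)(\zeta_{kV}-\zeta_{kV}^-).
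$$

Four scores at $X_i$ are involved, from two methods and two samples. Let $F$ indicate that one of their versions $g_j^-$ lies in $[-\beta,\beta]$. Let $F^*$ indicate that one of them violates the inequality in Condition 3(a). Then $EF^*=O(m^{-4})$ and

$$
|\zeta_{iS}-\zeta_{iS}^-|\le Cb\,\{F+E(F|O_S)+F^*+E(F^*|O_S)\}.
$$

Condition on all $O_l$ with $l\ne i,k$. Then $F+E(F|O_S)$ is a function of $X_i$ alone, and its counterpart for $(k,V)$ is a function of $X_k$ alone. They are conditionally independent. By Condition 3(b), each has conditional mean at most $C\beta$ outside an event of probability $O(m^{-4})$. Thus

$$
|E\zeta_{iS}\zeta_{kV}|\le Cb^2(\beta^2+m^{-4}).
$$

Each pair $(S,V)$ contributes at most $\min(m,n_2)^2$ such terms, and

$$
\sum_{S,V}u_Su_V\min(m,n_2)^2=\Big(\frac{n\min(m,n_2)}{n_2}\Big)^2\le4m^2 .
$$

The total is $O(b^2(m^2\beta^2+m^{-2}))=o(b^2ms)$. ∎

**Proof of Theorem 1.** Let $\varepsilon_i=Y_i-\eta(X_i)$, and define

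$$
U=\sum_i\eta(X_i)G_i,\qquad T_0=\sum_{i\in R}\varepsilon_iG_i',\qquad \sigma^2=\sum_{i\in R}\big(1-\eta(X_i)^2\big)G_i'^2 .
$$

Then $T=U+\sum_i\varepsilon_iG_i$. The variables $U'$ and $\sigma$ are functions of $Z'$.

*Step 1: the noise.* Apply Lemma 2 to $\varphi_i=(y-\eta(x))(d-d'I_{\{i\notin H,\,x\in B\}})$, whose conditional mean is zero. This gives

$$
E\Big(\sum_i\varepsilon_iG_i-T_0\Big)^2\le2\sum_iE(G_i-G_i')^2+2\sum_iE\,G_i'^2I_{\{i\notin R\}}+o(ns).
$$

The first sum is $o(ns)$ by Lemma 1. By (1), the second is $O(|H|s+ns/K^2)=o(ns)$.

*Step 2: the drift.* For fixed $L$, (1) and the Cauchy–Schwarz inequality give

$$
E|U-U'|\le La\big(nP(X\in B_L)\big)^{1/2}\Big(\sum_iE(G_i-G_i')^2\Big)^{1/2}+\frac{Cnq}L .
$$

Letting $n$ and then $L$ tend to infinity shows that $U-U'=o_p(nq)$. Hence

$$
T=U'+T_0+o_p\big(nq+\sqrt{ns}\big). \tag{4}
$$

Next apply Lemma 2 to $\varphi_i=\eta(x)I_{\{x\in B\}}d'$, with $b=Ka$. The centered sum has second moment $O(K^2a^2ns)=o(n^2q^2)$. The contributions of $B^c$ to $U'$ and to $n\bar\Delta'$ have mean absolute value $O(nq/K)$. Thus $U'=n\bar\Delta'+o_p(nq)$. By (2), $U'$ has exact order $nq$.

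*Step 3: the noise does not cancel.* By (1), $E\sigma^2=O(ns)$. For a lower bound, fix $\epsilon>0$ and choose $c>0$ with $P(U'<2cnq)\le\epsilon$ for large $n$. By (1), we can choose $L$ so that, for large $n$ and with probability at least $1-\epsilon$, the terms of $U'$ with $i\in H$ or $X_i\notin B_L$ have total absolute value at most $cnq$.

For large $n$ the remaining indices lie in $R$, where $1-\eta^2\ge1/2$. So with probability at least $1-2\epsilon$, the Cauchy–Schwarz inequality gives

$$
(cnq)^2\le2\sigma^2L^2a^2\,\#\{i:X_i\in B_L\}.
$$

The count is $O_p(ns)$ by Condition 2, and $q=as$. Therefore $\sigma^2$ has exact order $ns$.

*Step 4: the selection probability.* Given $Z'$, the variable $T_0$ is a sum of independent, centered and uniformly bounded terms, and it has variance $\sigma^2$. By the Berry–Esseen theorem,

$$
\sup_t\big|P(T_0/\sigma\le t\mid Z')-\Phi(t)\big|\le C/\sigma\to0\quad\text{in probability.}
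$$

By (4) and Steps 2 and 3,

$$
T/\sigma=T_0/\sigma+(U'/\sigma)(1+o_p(1))+o_p(1).
$$

Now $\sup_t|\Phi(t\pm\epsilon(1+|t|))-\Phi(t)|\to0$ as $\epsilon\to0$. Hence both $P(T>0)$ and $P(T\ge0)$ equal $E\Phi(U'/\sigma)+o(1)$. Take $\xi_n=U'/(\sigma\sqrt{J_n})$, defined arbitrarily when $\sigma=0$. It has exact order 1, because $nq/\sqrt{ns}=\sqrt{J_n}$. The two equivalences follow by passing to subsequences along which $J_n$ converges in $[0,\infty]$.

For the last assertion, take $H$ empty and $\tau=\max_k\sum_{S\ni k}w_S$. Then $m=o(n)$, and $\sum_{S\not\ni i}u_S\to1$ uniformly in $i$. The argument for (3), applied to the whole training observations given $X_i$, shows that $E(G_i'-\bar d(X_i))^2=o(s)$ uniformly in $i$. Arguing as in Step 2, and using Chebyshev's inequality for the resulting i.i.d. sums, we get

$$
U'=nE\Delta_S+o_p(nq),\qquad \sigma^2=n\int\bar d^{\,2}+o_p(ns).
$$

Substitution into $E\Phi(U'/\sigma)$ gives the formula. ∎

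**Proof of Theorem 2.** (i) Given $Z_S$, the variable $D_S$ has mean $n_2\Delta_S$ and variance at most $n_2\int|d_S|$. If $J_n\to\infty$, Chebyshev's inequality gives $P(D_S\le0)\to0$. The expected weight of the splits not won by $\delta_1$ then tends to zero, and voting is consistent. This direction is due to Yang (2006).

For the converse, it suffices to prove the displayed claim when $J_n$ is bounded. Put $\gamma=\epsilon/10$. By Condition 1 and (1), we can choose $c$, then $L$, then $C_1$, so that for large $n$, with probability at least $1-3\gamma$,

$$
\Delta_S\ge2cq,\qquad\int_{B_L^c}|\eta d_S|\le\frac{cq}8,\qquad\int|d_S|\le\frac{C_1s}2 . \tag{5}
$$

Let $t=t_0/\sqrt{J_n}$, where the constant $t_0$ is large enough that $t\ge1$. Define a distribution $Q$ by keeping the distribution of $X$ and changing the regression function to $-t\eta$ on $B_L$. This is legitimate for large $n$, since $ta=t_0/\sqrt{ns}\to0$. The chi-square divergence of $Q$ from $P$ for one observation is

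$$
\int_{B_L}\frac{(1+t)^2\eta^2}{1-\eta^2}=O(t^2a^2s)=O(1/n).
$$

The likelihood ratio of the full sample therefore has a bounded second moment. So there is a constant $C_2$ with

$$
Q(\mathcal E)^2\le C_2P(\mathcal E)\quad\text{for every event }\mathcal E. \tag{6}
$$

We claim that with $Q$-probability at least $1-3\gamma-o(1)$,

$$
\Delta_S\ge cq,\qquad\int_{B_L^c}|\eta d_S|\le\frac{cq}4,\qquad\int|d_S|\le C_1s, \tag{7}
$$

where $\Delta_S$ still denotes $\int\eta d_S$. In Case I, the two distributions of a training sample have chi-square divergence $O(m/n)\to0$, so the claim follows from (5).

In Case II, keep drawing the fresh labels of $Z'$ according to $\eta$. Since $B_L\subset B$ for large $n$, the sample $Z'$ has the same distribution under $Q$ as under $P$, and so (5) applies to it. By Lemma 1, Condition 2 and the Cauchy–Schwarz inequality,

$$
\int|d_S-d_S'|=o_p(s),\qquad\int|\eta||d_S-d_S'|=o_p(q)
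$$

under $P$. Inequality (6) also holds for events involving $(Z,Z')$, so these relations hold under $Q$. This proves the claim.

On the event (7), the conditional mean of $D_S/n_2$ under $Q$ is

$$
-t\Delta_S+(1+t)\int_{B_L^c}\eta d_S\le-tcq/2 .
$$

On that event, Chebyshev's inequality gives

$$
Q(D_S\ge0\mid Z_S)\le\frac{4C_1s}{n_2t^2c^2q^2}=\frac{4C_1n}{n_2t_0^2c^2}\le\gamma
$$

if $t_0$ is large enough. Under $Q$, the expected weight of the splits with $D_S\ge0$ is thus at most $4\gamma+o(1)$. By Markov's inequality, the event in the theorem has $Q$-probability at least $1/2$ for large $n$. By (6), its $P$-probability is at least $1/(4C_2)$.

(ii) Each of the $M$ splits is by itself a roughly balanced scheme. The same $Z'$ serves for all of them, if in Case I we let $H$ be the union of the training sets. Since $nq=o(\sqrt{ns})$, (4) shows that the vector $(nD_{S_l}/n_2)_{l\le M}$ is within $o_p(\sqrt{ns})$ of the vector of the corresponding sums $T_0$.

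Given $Z'$, the latter is a sum of independent, centered and bounded random vectors. Each coordinate has a conditional variance of exact order $ns$. By the multivariate Lindeberg theorem, the conditional distribution of its signs differs by $o_p(1)$ from that of a centered normal vector, and no coordinate is within $o_p(\sqrt{ns})$ of zero with non-vanishing probability. Every pattern of votes therefore has the same probability as its opposite, up to $o(1)$. This completes the proof of Theorem 2. ∎

**Proof of Proposition 1.** In Example 1, replace the last $p-p_1$ predictors by their standardized residuals from the within-class regression on the first $p_1$. These residuals have the same mean in both classes, because the Bayes rule does not involve the extra predictors. After centering them and making an affine change of the first $p_1$ predictors, we have $X=\mu Ye_1+N$ with $\mu>0$ and $N$ standard normal. These changes affect neither classifier.

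In both examples, then, $\eta(x)=\tanh(\mu(x_1-x_0))$ for a constant $x_0$. Hence $P(|\eta(X)|\le t)\le Ct$, which gives the second part of Condition 2.

A linear rule $\delta$ with positive first slope can be written as $\mathrm{sign}(x_1-x_0+\ell(x))$, with $\ell(x)=b_1+\sum_{l\ge2}b_lx_l$. It differs from $\delta^*$ when $x_1-x_0$ lies between $0$ and $-\ell(x)$. The first predictor has a bounded, positive, Lipschitz density. It is independent of $\ell(X)$, which is normal with second moment $|b|^2$. Integrating first over $x_1$ gives

$$
\mathrm{regret}(\delta)=\kappa|b|^2+O(|b|^3),\qquad\int\eta^2I_{\{\delta\ne\delta^*\}}=O(|b|^3), \tag{8}
$$

where $\kappa>0$ and the implied constants do not depend on the dimension. Regret expansions of this kind go back to Efron (1975).

*Example 1.* For either candidate, let $\hat\theta_m$ be the fitted coefficient vector, including the intercept, and let $\theta$ be its true value. Outside an event of probability $O(m^{-4})$, both $\hat\theta_m$ and $\hat\theta_{m-1}$ lie in a small fixed neighborhood of $\theta$, and

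$$
|\hat\theta_m-\theta|\le C|V_m|,\qquad|\hat\theta_m-\hat\theta_{m-1}|\le C(1+|X_m|^2)/m. \tag{9}
$$

Here $V_m$ is an average of i.i.d. centered vectors with finite moments of all orders.

For LDA, (9) holds because the coefficients are smooth functions of sample moments. For logistic regression, let $V_m$ be the average score at $\theta$, and put $\tilde X_i=(1,X_i)$. On the unit ball about $\theta$, the Hessian of the average negative log-likelihood is at least

$$
\frac1{4m}\sum_i e^{-(|\theta|+1)|\tilde X_i|}\tilde X_i\tilde X_i^{T},
$$

whose mean is positive definite. Strong convexity then gives (9), since the gradient at $\hat\theta_{m-1}$ has norm at most $|\tilde X_m|/m$. In both cases the exceptional probability follows from Markov's inequality for eighth moments.

Since $E|V_m|^3=O(m^{-3/2})$, (8) and (9) give the first part of Condition 2. For Condition 3, let $g_j^-$ be the score fitted to $m-1$ cases. Normal tail bounds and (9) give (a) with $\beta_m=C(\log m)^3/m$. Part (b) holds because the first slope is bounded away from zero.

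It remains to verify Condition 1. For logistic regression, the Fisher information is block diagonal between the extra predictors and the others. The shared coefficients of the two fits therefore differ by $o_p(m^{-1/2})$, and $\sqrt m$ times the extra coefficients has a nondegenerate normal limit.

The same is true for LDA. The extra class means and the off-diagonal covariance block $\hat\Sigma_{21}$ are $O_p(m^{-1/2})$, so the shared coefficients change by $O_p(1/m)$. Up to $O_p(1/m)$, the extra slopes equal the difference of the extra class means minus $2\mu\hat\Sigma_{21}e_1$, and these two terms are asymptotically independent and normal.

By (8), $m\Delta_S$ converges in distribution to a positive multiple of the squared length of a nondegenerate normal vector. This gives Condition 1.

*Example 2.* The coordinates of $\hat\theta-\mu e_1$ are independent $N(0,1/m)$ variables. Outside an event of exponentially small probability, $\hat\theta_1\ge\mu/2$, and the rule using $k$ predictors has $|b|^2=\chi^2_{k-1}/(m\hat\theta_1^2)$. By (8), $\delta_1$ has expected regret $O(1/m)$, while the regret of $\delta_2$ is $(\kappa/\mu^2+o_p(1))k_m/m$. Also $E\int\eta^2|d_S|=O((k_m/m)^{3/2})$. This proves Conditions 1 and 2.

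For Condition 3, let $g_j^-$ omit the last summand of $\hat\theta$. The score changes by $m^{-1}$ times the inner product of the first $k$ coordinates of $Y_mX_m$ and $X$. Normal tail bounds give (a) with $\beta_m=C\sqrt{k_m}(\log m)^2/m$, and then $m\beta_m^2=o(s_m)$. Part (b) follows as before. ∎

Corollaries 1 and 2 follow by substituting these rates into $J_n$. For Theorem 3 we need a smoothing bound, which we obtain by the standard device of splitting off a uniform component.

**Lemma 3.** *Under Condition 4 there are constants $\epsilon_0>0$ and $C$ with the following property. If $P(X\in A)\le\epsilon_0$, and $\Psi$ is the sum of $\psi$ over $N$ independent observations conditioned on $X\notin A$, then*

$$
\mathrm{TV}(\Psi,\Psi+z)\le C(1+|z|)/\sqrt N\qquad\text{for all }z\in\Gamma .
$$

**Proof.** In this proof, densities and integrals refer to the product of counting and Lebesgue measure on $\Gamma$. Without the conditioning, the distribution of a sum of $r$ terms dominates the density $cI_F$ for some box $F$ and some $c>0$. With the conditioning, it dominates $cI_F-e$, where $0\le e\le cI_F$ and $\int e\le r\epsilon_0$. The distribution of a sum of $2r$ terms therefore has a density component at least $c^2I_F*I_F-2cr\epsilon_0$. For small $\epsilon_0$, this exceeds a fixed positive constant on a fixed box $F'$.

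Divide the observations into blocks of $2r$. Each block sum can be generated as a uniform variable on $F'$ with a fixed positive probability, and from a residual distribution otherwise. Except with exponentially small probability, at least $c'N$ blocks are of the uniform type, for some $c'>0$.

Given the types, the sum of the uniform blocks has independent unimodal coordinates, whose densities or mass functions are at most $C/\sqrt N$. Shifting a unimodal distribution by $y$ changes it in total variation by at most $|y|$ times this maximum. Adding over the coordinates proves the lemma. ∎

**Proof of Theorem 3.** The sets $S_1,\dots,S_M$ divide the indices into at most $2^M$ cells. For a cell $c$, let $\Psi_c=\sum_{i\in c}\psi(Z_i)$, and let $W_c$ be the part of $W$ with $i\in c$. Write $\Psi$ for the collection of all the $\Psi_c$.

A split that evaluates on $c$ trains only on other cells. Thus $W_c$ is a function of $Z_c$ and of $\Psi_{-c}$, the sums from the other cells. Given $\Psi$, the arrays $W_c$ are independent, and therefore

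$$
\mathrm{TV}(W,-W)\le\sum_c\mathrm{TV}\big((\Psi,W_c),(\Psi,-W_c)\big). \tag{10}
$$

Fix a cell $c$ of size $N$ and condition on $\Psi_{-c}$, which is independent of $Z_c$. Let $A$ be the union of the disagreement regions of the splits that evaluate on $c$. Put $\chi(x)=\psi(x,1)-\psi(x,-1)$ and

$$
\alpha_1=P(X\in A),\qquad\alpha_2=n\int_A\eta^2,\qquad\alpha_3=\int_A|\chi|^2 .
$$

All three tend to zero in probability, the last because $|\chi|^2$ is integrable. Let $\rho$ be the conditional total variation distance between $(\Psi_c,W_c)$ and $(\Psi_c,-W_c)$. Since $W_c=0$ unless some case in the cell falls in $A$, we have $\rho\le N\alpha_1$.

For a second bound, reverse the labels of all cases in $c$ that fall in $A$. The Hellinger affinity between a label and its reversal is $(1-\eta^2)^{1/2}\ge1-\eta^2$. The reversal thus changes the distribution of $Z_c$ by at most $(2\alpha_2)^{1/2}$ in total variation. It turns $(\Psi_c,W_c)$ into $(\Psi_c+z,-W_c)$, where

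$$
z=-\sum_{i\in c}Y_i\chi(X_i)I_{\{X_i\in A\}},\qquad E|z|^2\le N\alpha_3+N^2\Big|\int_A\eta\chi\Big|^2\le N\alpha_3(1+\alpha_2).
$$

To remove the shift $z$, condition on which cases fall in $A$ and on their values. This fixes $z$ and $W_c$. The other cases are i.i.d., conditioned on $X\notin A$. With probability at least $1-2\alpha_1$ there are at least $N/2$ of them. When $\alpha_1\le\epsilon_0$, Lemma 3 and the triangle inequality give

$$
\rho\le(2\alpha_2)^{1/2}+2\alpha_1+C\big(\alpha_3(1+\alpha_2)\big)^{1/2}+CN^{-1/2}.
$$

Since $\min(N\alpha_1,N^{-1/2})\le\alpha_1^{1/3}$, the two bounds show that $\rho\to0$ in probability, whatever the size of the cell. The corresponding term in (10) is $E\rho$, so it tends to zero.

Finally, the probability that a symmetric rule declares $\delta_2$ better from $W$ equals the probability that it declares $\delta_1$ better from $-W$. This completes the proof of Theorem 3. ∎

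**Proof of Corollary 3.** Let $\psi$ consist of $I_{\{Y=1\}}$ and, for each class $y$, the vector $XI_{\{Y=y\}}$ and the distinct entries of $XX^TI_{\{Y=y\}}$. Both LDA rules are functions of the sum of $\psi$ and the training size.

Take $r=2p+3$. Given that the count of class 1 is $p+1$, or that it is $p+2$, the class means are normal and the scatter matrices are independent nonsingular Wishart matrices. In either case, the real coordinates of the sum have a positive continuous density near the point where both class totals are zero and both matrices $\sum X_iX_i^T$ are the identity. Thus Condition 4 holds.

By Proposition 1, $\int|d_{S_l}|=O_p(|S_l|^{-1/2})$ and $n\int\eta^2|d_{S_l}|=O_p(n|S_l|^{-3/2})$. Both tend to zero, so Theorem 3 applies. ∎
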